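# Distributed Asynchronous Policy Iteration with Scalar Negative Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract—** Bertsekas and Yu proved that a safeguarded form of policy iteration converges under total asynchronism for monotone dynamic programming (DP) models. We extend their theorem to a class of nonmonotone models, in which the DP mapping decreases with an unknown scalar that in turn increases with the cost function. Bellman's equation for average cost problems has this form. Each processor attaches to its messages one extra number, which may fall at once but rises only slowly. We assume an order interval that is invariant for all values of the scalar, convergence of value iteration when the scalar is frozen at its correct value, and continuity at that value. Every sufficiently slow rule then yields convergence, with unbounded delays and with feedback of any strength. For finite average cost Markovian decision problems, we characterize by a recurrence condition when the algorithm converges, and we give an explicit constant stepsize that is asymptotically sharp.

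## I. INTRODUCTION

In a totally asynchronous computation, processors update at unrelated rates and use information whose age is not bounded [BeT89]. Value iteration for Bellman's equation

$$J=TJ \tag{1.1}$$

tolerates these conditions because $T$ is monotone or is a sup-norm contraction [Ber82], [Ber83]. The natural asynchronous form of policy iteration does not [WiB93]. Bertsekas and Yu repaired it by capping each policy evaluation with the result of the latest policy improvement. Their main theorem ([BeY10], Prop. 4.1) gives convergence when the model is monotone and value iteration converges to the solution from both ends of an invariant order interval. Later work treats Q-factors [BeY12], stochastic shortest path (SSP) problems [YuB13], games [Ber21], and abstract contractive models [Ber22]. These results also rest on monotonicity or on a weighted sup-norm contraction.

In this paper we replace Eq. (1.1) by the system

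$$J=T_\lambda J,\qquad \lambda=G(J), \tag{1.2}$$

where $\lambda$ is a scalar, $T_\lambda J$ and $G(J)$ are nondecreasing in $J$, and $T_\lambda J$ is nonincreasing in $\lambda$. The leading example is the average cost problem, where $\lambda$ is the average cost and $J$ is the differential cost relative to a reference state $s$.

To see the difficulty, consider the deterministic cycle $s\to1\to\cdots\to M-1\to s$ with zero costs. With the convention $J(M)=0$, Eq. (1.2) becomes

$$J(x)=J(x+1)-\lambda,\quad x=1,\ldots,M-1,\qquad \lambda=J(1). \tag{1.3}$$

Updating $J(M-1),\ldots,J(1),\lambda$ in this order multiplies $\lambda$ by $-(M-1)$. Damping the update of $\lambda$ does not help, since that update may be repeated many times before the costs respond. Negative feedback around a monotone system is commonly handled by a small-gain condition [AnS03], but here the gain is large.

The asynchronous failure of relative value iteration [Whi63] was noted in [Ber82], and several remedies are known. Jalali and Ferguson [JaF90] gave an asynchronous value iteration for problems where $s$ is reachable under all policies, with the average cost estimated separately from the differential costs (we follow the account in [Mah96]). Bertsekas [Ber98] interpreted $J=T_\lambda J$ as an SSP problem and obtained a convergent Gauss–Seidel method when $s$ is recurrent under all policies. We use his interpretation. Stochastic approximation methods [ABB01], [YWS24], [YWS25] need no model and now cover weakly communicating problems, a wider class of finite problems than the one in our Prop. 5.2. However, they require diminishing stepsizes and comparable update frequencies, and [YWS24] leaves communication delays for future work. One can also run a synchronous method through a synchronizer [Awe85], at the price of making processors wait for each other.

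Our algorithm retains the updates of [BeY10] and involves no waiting. Each processor sends with its costs a scalar *tag*. A high tag certifies that no low value of $\lambda$ entered the recent steps of the computation that produced those costs. The estimate of $\lambda$ may exceed the smallest tag received only by a small amount. The results are as follows.

(a) *The theorem of [BeY10] extends to Eq. (1.2).* Suppose that its assumptions hold at the unknown value $\lambda^*$, that its order interval is invariant for all $\lambda$, and that a continuity condition holds at $\lambda^*$. Then every sufficiently slow time-invariant tag rule gives convergence (Prop. 4.1). The required slowness depends on the model but not on the delays. A variation with integer counters needs no tuning (Prop. 5.1).

(b) *The main assumption is necessary.* For continuous finite-state models with an invariant order interval, some tag rule works if and only if $T_{\lambda^*}$ has a unique fixed point in that interval (Prop. 4.2). Moreover, no rule for updating $\lambda$ that sees only the values $G(J)$ can replace the tags, if it must work from every initial state (Prop. 4.3).

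(c) *A constant stepsize suffices for finite Markovian decision problems (MDP).* If $s$ is accessible and belongs to every optimal recurrent class, any stepsize $\gamma\le 1/M$ works from all initial conditions. Here $M$ bounds the expected time to reach $s$ under one policy that attains the minima in Bellman's equation. The recurrence condition is necessary, and $\gamma=1/(M-1)$ can fail (Prop. 5.2). If $M$ bounds these times under all policies, convergence is geometric in the number of update rounds, also for countable-state and minimax problems with bounded costs (Prop. 5.3).

Sections II and III contain the model and the assumptions. Section IV gives the algorithm and the main result, and Section V gives two variations.

## II. AN ABSTRACT DP MODEL WITH FEEDBACK

Let $X$ be a set of states and $U(x)$ the set of controls at $x\in X$. Let $\overline F$ be a set of functions $J:X\to[-\infty,\infty]$, ordered pointwise. We are given a mapping $H(x,u,J,\lambda)\in[-\infty,\infty]$, defined for $u\in U(x)$, $J\in\overline F$, and $\lambda\in\mathbb R$, and a function $G:\overline F\to\mathbb R$. We define

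$$(T_\lambda J)(x)=\min_{u\in U(x)}H(x,u,J,\lambda),$$

and assume that the minimum is attained. We seek a solution $(J^*,\lambda^*)\in\overline F\times\mathbb R$ of Eq. (1.2).

The set $X$ is partitioned into $X_1,\ldots,X_n$. Processor $i\ge1$ is responsible for the restriction $J_i$ of $J$ to $X_i$, and processor $0$ is responsible for $\lambda$. For $i\ge1$, let $N_i\subset\{1,\ldots,n\}$ be a nonempty set such that, for $x\in X_i$, $H(x,u,J,\lambda)$ depends on $J$ only through the components $J_j$, $j\in N_i$. Let $N_0$ be a set with the same property for $G$. The choice $N_i=\{1,\ldots,n\}$ is always allowed.

**Example 2.1: (Models Without Feedback)** If $H$ does not depend on $\lambda$ and $G\equiv0$, we obtain the model of [BeY10]. □

**Example 2.2: (Average Cost MDP)** Consider an MDP on $X\cup\{s\}$, where $s\notin X$, with costs $g(x,u)$ and transition probabilities $p_{xy}(u)$. Let

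$$Q(x,u,J)=g(x,u)+\sum_{y\in X}p_{xy}(u)J(y),$$

$$H(x,u,J,\lambda)=Q(x,u,J)-\lambda,\qquad G(J)=\min_{u\in U(s)}Q(s,u,J).$$

Then Eq. (1.2) is the average cost Bellman equation, normalized by $J(s)=0$. □

**Example 2.3: (Minimax, Risk-Sensitive, and Semi-Markov Problems)** Minimax and risk-sensitive average cost problems are obtained by replacing $Q$ with

$$\max_v\Big[g(x,u,v)+\sum_{y\in X}p_{xy}(u,v)J(y)\Big]$$

and

$$g(x,u)+\log\Big(p_{xs}(u)+\sum_{y\in X}p_{xy}(u)e^{J(y)}\Big),$$

respectively. For a semi-Markov problem with mean holding times $\theta(x,u)>0$, we keep the function $Q$ of Example 2.2 and take $H=Q-\lambda\theta$ and $G(J)=\min_uQ(s,u,J)/\theta(s,u)$. □

## III. ASSUMPTIONS FOR ASYNCHRONOUS CONVERGENCE

**Assumption 3.1: (Monotonicity and Negative Feedback)**

(a) *$H$ and $G$ are nondecreasing in $J$, and $H$ is nonincreasing in $\lambda$.*

(b) *$\overline F=\{J\mid\underline J\le J\le\overline J\}$ for some $\underline J\le\overline J$, with $\underline J\le T_\lambda\underline J$ and $T_\lambda\overline J\le\overline J$ for all $\lambda$.*

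The sequences $T_\lambda^k\underline J$ and $T_\lambda^k\overline J$ are then monotone in $k$. We denote their pointwise limits by $J^-_\lambda$ and $J^+_\lambda$, and we write

$$G^-(\lambda)=\lim_{k\to\infty}G(T_\lambda^k\underline J),\qquad G^+(\lambda)=\lim_{k\to\infty}G(T_\lambda^k\overline J).$$

**Assumption 3.2: (The Frozen Problem)** *Equation (1.2) has a solution $(J^*,\lambda^*)$ such that:*

(a) *$J^-_{\lambda^*}=J^+_{\lambda^*}=J^*$ and $G^-(\lambda^*)=G^+(\lambda^*)=\lambda^*$.*

(b) *$G^\pm(\lambda)$ and $J^\pm_\lambda(x)$, $x\in X$, are continuous in $\lambda$ at $\lambda^*$.*

Processor $i\ge1$ performs policy improvements at a set of times $\overline{\mathbf T}_i$, and policy evaluations at a disjoint set $\mathbf T_i$. Processor $0$ updates at a set of times $\overline{\mathbf T}_0$. At time $t$, processor $i$ reads the values that processor $j$ held at a time $\tau_{ij}(t)\in\{0,\ldots,t\}$.

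**Assumption 3.3: (Total Asynchronism)** *For all $i,j=0,\ldots,n$, the set $\overline{\mathbf T}_i$ is infinite and $\tau_{ij}(t)\to\infty$.*

In Example 2.1, Assumptions 3.1 and 3.2 follow from Assumption 3.1 of [BeY10], the continuity condition being vacuous. For continuous finite-state models, Prop. 4.2 will show that Assumption 3.2 amounts to uniqueness of the fixed point of $T_{\lambda^*}$.

Assumption 3.1(b) can be enforced by truncation. Consider Examples 2.2 and 2.3 with finitely many states and controls, and suppose that there is a solution with $\|J^*\|_\infty<B$. If we project the values of $H$ onto $[-B,B]$, this solution is preserved and Assumption 3.1 holds with $\underline J\equiv-B$ and $\overline J\equiv B$.

Suppose also that $s$ is reached with probability one under all stationary choices of the controls. Then $J^*$ is the only fixed point of the truncated mapping at $\lambda^*$. Indeed, let $J$ be a fixed point with $d=\max(J-J^*)>0$. Let $x$ attain this maximum, and let $u$ attain the minimum at $x$ for $J^*$. Since $J(x)>-B$, the untruncated $H$ satisfies

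$$J^*(x)+d=J(x)\le H(x,u,J,\lambda^*)\le J^*(x)+d.$$

Equality forces all successors of $x$ under $u$ (and a maximizing $v$ for $J$, in the minimax case) to lie in $X$ and attain the maximum. This gives a closed set of states avoiding $s$, a contradiction. The case $\max(J^*-J)>0$ follows by exchanging the roles of $J$ and $J^*$. Truncation will not be needed in Section V-B.

## IV. DISTRIBUTED ASYNCHRONOUS POLICY ITERATION

A *step function* is a nondecreasing function $\phi$ on $(0,\infty)$ with $0<\phi(d)\le d$. Given $\phi$, let

$$\psi(m,z)=\begin{cases}z&\text{if }z\le m,\\ m+\phi(z-m)&\text{if }z>m.\end{cases}$$

Thus $\min\{m,z\}\le\psi(m,z)\le z$.

Processor $i\ge1$ holds functions $J_i^t$ and $V_i^t$ on $X_i$, a local policy $\mu_i^t$, and a tag $\ell_i^t\in\mathbb R$. It transmits $J_i^t$ and $\ell_i^t$ together. Processor $0$ holds and transmits $\lambda^t$. The initial values $J^0,V^0\in\overline F$, $\mu^0$, $\ell_i^0$, and $\lambda^0$ are arbitrary. The information available to processor $i$ at time $t$ is

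$$J^{i,t}=\big(J_1^{\tau_{i1}(t)},\ldots,J_n^{\tau_{in}(t)}\big),\qquad \lambda^{i,t}=\lambda^{\tau_{i0}(t)},\qquad m^{i,t}=\min_{j\in N_i}\ell_j^{\tau_{ij}(t)}.$$

There are three kinds of updates. Variables not mentioned in an update keep their values.

(a) *Policy improvement.* If $i\ge1$ and $t\in\overline{\mathbf T}_i$, then for $x\in X_i$,

$$J_i^{t+1}(x)=V_i^{t+1}(x)=\min_{u\in U(x)}H(x,u,J^{i,t},\lambda^{i,t}), \tag{4.1}$$

the control $\mu_i^{t+1}(x)$ attains this minimum, and

$$\ell_i^{t+1}=\psi(m^{i,t},\lambda^{i,t}). \tag{4.2}$$

(b) *Policy evaluation.* If $i\ge1$ and $t\in\mathbf T_i$, then for $x\in X_i$,

$$J_i^{t+1}(x)=\min\big\{V_i^t(x),\,H(x,\mu_i^t(x),J^{i,t},\lambda^{i,t})\big\}. \tag{4.3}$$

(c) *Feedback.* If $t\in\overline{\mathbf T}_0$, then

$$\lambda^{t+1}=\psi\big(m^{0,t},G(J^{0,t})\big). \tag{4.4}$$

Equations (4.1) and (4.3) are the updates of [BeY10]. The result of Eq. (4.3) lies between $\min\{V^t,T_{\lambda^{i,t}}J^{i,t}\}$ and $V^t$ on $X_i$. Hence, by induction, all iterates stay in $\overline F$.

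**Proposition 4.1:** *Let Assumptions 3.1 and 3.2 hold. There is a continuous step function $\bar\phi$, depending only on $H$, $G$, $\underline J$, and $\overline J$, with the following property. For every step function $\phi\le\bar\phi$, every initial condition, and every schedule satisfying Assumption 3.3,*

$$\lim_{t\to\infty}\lambda^t=\lambda^*,\qquad \lim_{t\to\infty}J^t(x)=\lim_{t\to\infty}V^t(x)=J^*(x),\quad\forall\,x\in X.$$

In Example 2.1 the tags have no effect on the costs, so this contains Prop. 4.1 of [BeY10].

The proof uses three lemmas. We say that a statement holds *eventually* if it holds for all sufficiently large $t$. By Assumption 3.3, a property that eventually holds for the values held by the processors also eventually holds for the values they read. Likewise, a property of the outputs of all late updates (4.1), (4.2), or (4.4) eventually holds for $V_i^t$, $\ell_i^t$, or $\lambda^t$. Note also that $J_i^t\le V_i^t$ after the first improvement at processor $i$.

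The first lemma is the argument of [BeY10], split into two one-sided statements.

**Lemma 4.1:** *Let $J'\in\overline F$ and $\lambda\in\mathbb R$.*

(a) *If eventually $\lambda^t\le\lambda$ and $J^t\ge J'$, then eventually $V^t\ge J^t\ge T_\lambda J'$.*

(b) *If eventually $\lambda^t\ge\lambda$ and $J^t\le J'$, then eventually $J^t\le V^t\le T_\lambda J'$.*

**Proof:** In case (a), eventually $H(x,u,J^{i,t},\lambda^{i,t})\ge(T_\lambda J')(x)$ for all $x\in X_i$ and $u\in U(x)$. This bounds the outputs of late improvements, and hence both terms of Eq. (4.3) in the subsequent evaluations. In case (b), every late improvement gives $V_i^{t+1}\le T_\lambda J'$ on $X_i$. **Q.E.D.**

The second lemma shows that the slow rise cannot stall.

**Lemma 4.2:** *If eventually $G(J^{0,t})\ge z$, then $\liminf_t\lambda^t\ge z$ and $\liminf_t\ell_i^t\ge z$ for all $i$.*

**Proof:** Since $\psi(m,y)\ge\min\{m,y\}$, the tags and $\lambda^t$ are bounded below. For any $b$ and $\delta>0$,

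$$m\ge b,\quad y\ge b+2\delta\quad\Longrightarrow\quad\psi(m,y)\ge b+\phi(\delta). \tag{4.5}$$

Indeed, if $m\ge b+\delta$ then $\psi(m,y)\ge b+\delta$, and otherwise $y-m>\delta$.

Let $L=\min_i\liminf_t\ell_i^t$. Suppose that $L<z$, and put $\delta=(z-L)/2$. For any $b<L$, all tags read are eventually at least $b$. By Eq. (4.5), eventually $\lambda^t\ge b+\phi(\delta)$. Applying Eq. (4.5) again, all tags are eventually at least $b+\phi(\phi(\delta)/2)$. For $b$ close to $L$, this contradicts the definition of $L$. Hence $L\ge z$, and Eq. (4.4) gives $\liminf_t\lambda^t\ge z$. **Q.E.D.**

The third lemma shows what a tag certifies. Its bound is unaffected by any excessively high costs that remain in circulation, because such costs carry low tags.

**Lemma 4.3:** *Let $\epsilon>0$, and suppose that eventually each update (4.2) or (4.4), at processor $i$, produces a value at most $m^{i,t}+\epsilon$. Then for each $k\ge0$, eventually*

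$$\lambda^t\le\max\big\{\lambda^*+(k+1)\epsilon,\ G(T_{\lambda^*}^k\overline J)\big\}.$$

**Proof:** We show by induction on $k$ that eventually, for all $i\ge1$,

$$\ell_i^t\ge\lambda^*+k\epsilon\quad\Longrightarrow\quad J_i^t\le T_{\lambda^*}^k\overline J\ \text{ on }X_i. \tag{4.6}$$

This is clear for $k=0$. Assume it for $k$, and consider a late improvement that produces a tag $\ell_i^{t+1}\ge\lambda^*+(k+1)\epsilon$. Then

$$\lambda^{i,t}\ge\ell_i^{t+1}\ge\lambda^*,\qquad m^{i,t}\ge\lambda^*+k\epsilon.$$

Costs and tags are read together, so Eq. (4.6) gives $J^{i,t}\le T_{\lambda^*}^k\overline J$ on $X_j$ for all $j\in N_i$. By monotonicity, $V_i^{t+1}\le T_{\lambda^*}^{k+1}\overline J$ on $X_i$. Until the next improvement, the tag and $V_i$ are unchanged and $J_i\le V_i$. This completes the induction.

If a late update (4.4) produces $\lambda^{t+1}>\lambda^*+(k+1)\epsilon$, then $m^{0,t}>\lambda^*+k\epsilon$. By Eq. (4.6), $\lambda^{t+1}\le G(J^{0,t})\le G(T_{\lambda^*}^k\overline J)$. **Q.E.D.**

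**Proof of Proposition 4.1:** By translating $\lambda$, $G$, and the tags, we may assume that $\lambda^*=0$. Choose $\rho_0>\max\{|G(\underline J)|,|G(\overline J)|\}$, and let $\rho_r=2^{-r}\rho_0$. By Assumption 3.2, for each $r\ge0$ we can choose successively $b_r\in(0,\rho_{r+1}]$, $a_r\in(0,\rho_{r+1}]$, and an integer $k_r\ge0$ such that

$$G^+(-b_r)<\rho_{r+1},\qquad G^-(a_r)>-b_r,\qquad G(T_0^{k_r}\overline J)\le a_r. \tag{4.7}$$

Set

$$\bar\phi(2\rho_r)=\min_{0\le j\le r}\frac{a_j}{k_j+1}.$$

Extend $\bar\phi$ by linear interpolation, and as a constant beyond $2\rho_0$. This is a continuous step function.

Let $\phi\le\bar\phi$. We claim that for every $r$, eventually

$$\lambda^t,\ \ell_1^t,\ldots,\ell_n^t,\ G(J^{0,t})\ \in[-\rho_r,\rho_r]. \tag{4.8}$$

For $r=0$, the values of $G$ lie in $[G(\underline J),G(\overline J)]\subset(-\rho_0,\rho_0)$. The remaining upper bounds follow from $\psi(m,z)\le z$, and the lower bounds from Lemma 4.2.

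Assume Eq. (4.8) for $r$. Then Lemma 4.3 applies with $\epsilon=\phi(2\rho_r)\le a_r/(k_r+1)$ and $k=k_r$. It shows that eventually $\lambda^t\le a_r$, and hence also $\ell_i^t\le a_r$. Repeated use of Lemma 4.1(a), starting from $\underline J$, gives

$$\liminf_{t\to\infty}G(J^{0,t})\ge G^-(a_r)>-b_r.$$

By Lemma 4.2, eventually $\lambda^t\ge-b_r$ and $\ell_i^t\ge-b_r$. Repeated use of Lemma 4.1(b), starting from $\overline J$, now gives

$$\limsup_{t\to\infty}G(J^{0,t})\le G^+(-b_r)<\rho_{r+1}.$$

This proves Eq. (4.8) for $r+1$. Therefore $\lambda^t\to0$.

For every $\delta>0$ and $x\in X$, Lemma 4.1 then yields

$$J_\delta^-(x)\le\liminf_{t\to\infty}J^t(x)\le\limsup_{t\to\infty}V^t(x)\le J_{-\delta}^+(x). \tag{4.9}$$

We let $\delta\downarrow0$, and use Assumption 3.2 and the fact that eventually $J^t\le V^t$. **Q.E.D.**

For finite-state models we can identify exactly when the algorithm works. The condition is the one that [BeY10] would require if $\lambda^*$ were known in advance.

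**Proposition 4.2:** *Let Assumption 3.1 hold, with $X$ finite and $\underline J,\overline J$ real-valued. Let $(J,\lambda)\mapsto T_\lambda J$ and $G$ be continuous. Then Eq. (1.2) has a solution, and for any solution $(J^*,\lambda^*)$ the following are equivalent:*

(i) *$J^*$ is the only fixed point of $T_{\lambda^*}$ in $\overline F$.*

(ii) *Assumption 3.2 holds for $(J^*,\lambda^*)$.*

(iii) *For some step function, $J^t$ converges for all initial conditions and all schedules satisfying Assumption 3.3.*

**Proof:** A solution exists by Brouwer's theorem applied to $J\mapsto T_{G(J)}J$. By continuity, $J_\lambda^\pm$ are fixed points of $T_\lambda$, and $G^\pm(\lambda)=G(J_\lambda^\pm)$. Every limit point of $J_\lambda^\pm$ as $\lambda\to\lambda^*$ is a fixed point of $T_{\lambda^*}$. Since $\overline F$ is compact, (i) implies (ii). Proposition 4.1 shows that (ii) implies (iii).

Suppose that (i) fails. All fixed points lie between $J_{\lambda^*}^-$ and $J_{\lambda^*}^+$, so one of these two, call it $J'$, differs from $J^*$ and is comparable with it. Start with

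$$J^0=\max\{J^*,J'\},\qquad V^0=\min\{J^*,J'\},\qquad\lambda^0=\ell_i^0=\lambda^*.$$

Let all processors $i\ge1$ evaluate at time $0$, which gives $J^1=V^0$. At each time $t\ge1$, let them improve using the values of time $t-1$. Let processor $0$ update at each $t\ge1$, reading whichever of $J^{t-1}$ and $J^t$ equals $J^*$. Then $\lambda^t$ and the tags remain at $\lambda^*$, while $J^t$ alternates between $J^*$ and $J'$. Thus (iii) fails. **Q.E.D.**

We next ask whether a more elaborate processor $0$ could do without tags. Call it an *untagged controller* if it is a deterministic automaton, with an arbitrary set of internal states, that at each update reads $G(J^{0,t})$, changes state, and outputs $\lambda^{t+1}$. This includes relative value iteration and its damped forms with any stepsize sequence.

**Proposition 4.3:** *No untagged controller, used with Eq. (4.1), achieves $\lambda^t\to\lambda^*$ from all its initial states, for all schedules satisfying Assumption 3.3, and for all instances of Example 2.2 that are deterministic cycles of at most five states. This is so even without delays.*

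**Proof:** Suppose that such a controller exists. The two-state cycle with cost $c$ at state $1$ and cost $0$ at $s$ has equations $J(1)=c-\lambda$ and $\lambda=J(1)$, so $\lambda^*=c/2$.

Run the controller on the cycle (1.3) with $M=5$, one processor per state, and $J^0(2)=1$. Whenever $J(2)=c\ne0$, let only processors $1$ and $0$ update, alternately. The controller then sees a run of the two-state problem. After finitely many updates, at least one by each processor, we have $|\lambda|\ge0.4|c|$. Now let processors $4,3,2$ update in this order. This gives $J(2)=-3\lambda$, so $|J(2)|\ge1.2|c|$. Repeating the construction, every processor updates infinitely often and $\lambda^t$ is unbounded. **Q.E.D.**

## V. TWO ALGORITHMIC VARIATIONS

The function $\bar\phi$ depends on the model. We first remove this dependence by giving up time invariance. We then retain time invariance and find an explicit step function for average cost problems.

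### A. A Rule That Needs No Tuning

Let each processor $i=0,\ldots,n$ also hold a positive integer $\nu_i$, initially arbitrary, which it transmits with its other values. These counters resemble the round numbers of a synchronizer [Awe85], but they only set stepsizes and never hold up an update.

At an update of processor $i$, let $\nu$ be the smallest counter read from the processors in $N_i$. We replace Eqs. (4.2) and (4.4) by

$$\ell_i^{t+1}=\min\Big\{\lambda^{i,t},\,m^{i,t}+\frac1{\nu+1}\Big\},\qquad\nu_i^{t+1}=\min\big\{\nu_0^{\tau_{i0}(t)},\,\nu+1\big\}, \tag{5.1}$$

$$\lambda^{t+1}=\min\Big\{G(J^{0,t}),\,m^{0,t}+\frac1{\nu+1}\Big\},\qquad\nu_0^{t+1}=\nu+1. \tag{5.2}$$

**Proposition 5.1:** *Under Assumptions 3.1–3.3, the algorithm (4.1), (4.3), (5.1), (5.2) satisfies $\lambda^t\to\lambda^*$, $J^t\to J^*$, and $V^t\to J^*$ pointwise, from every initial condition.*

**Proof:** If eventually $\nu_i^t\ge k$ for all $i\ge1$, then eventually $\nu_0^t\ge k+1$, and hence eventually $\nu_i^t\ge k+1$ for all $i$. So all counters tend to infinity.

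The proofs of Lemmas 4.1 and 4.3 apply unchanged, and the hypothesis of Lemma 4.3 now holds for every $\epsilon>0$. Letting $\epsilon\downarrow0$ and then $k\to\infty$, we obtain $\limsup_t\lambda^t\le\lambda^*$. Lemma 4.1(a) and Assumption 3.2 then give $\liminf_tG(J^{0,t})\ge\lambda^*$.

Fix $z<\lambda^*$, and choose $\bar t$ such that $G(J^{0,t})\ge z$ for $t\ge\bar t$. Define

$$f(k)=\min\Big\{z,\ \sum_{j=1}^k\frac1j-K\Big\}.$$

Take $K$ large enough that for all $t\le\bar t$ and $i\ge1$,

$$\ell_i^t\ge f(\nu_i^t),\qquad\lambda^t\ge f(\nu_0^t).$$

The function $f$ is nondecreasing, is at most $z$, and satisfies $f(k)+1/(k+1)\ge f(k+1)$. Hence Eqs. (5.1) and (5.2) preserve these inequalities for all $t$. Since $f(k)=z$ for large $k$, eventually $\lambda^t\ge z$. Thus $\lambda^t\to\lambda^*$, and we conclude as in Eq. (4.9). **Q.E.D.**

### B. A Constant Stepsize for Average Cost Problems

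We return to Eqs. (4.1)–(4.4) under Assumption 3.3, with $\phi(d)=\gamma d$ and $\gamma\in(0,1]$. Then

$$\psi(m,z)=\gamma z+(1-\gamma)\min\{m,z\}, \tag{5.3}$$

which is nondecreasing in both arguments. We consider Example 2.2 and its minimax version, without truncation, and let $\overline F$ consist of all bounded functions. Lemmas 4.1 and 4.2 remain valid, since their proofs do not use $\underline J$ or $\overline J$.

We measure time in *rounds*. Let $t_0=0$. Let $t_{k+1}$ be the first time such that every processor $i=0,\ldots,n$ has some $t\in\overline{\mathbf T}_i$, $t<t_{k+1}$, with $\tau_{ij}(t')\ge t_k$ for all $j$ and all $t'\ge t$. Values held from time $t_{k+1}$ on are thus computed from values held at time $t_k$ or later.

The following lemma is a quantitative counterpart of Lemma 4.3. For $a\ge0$ and a function $w$ on $X$, we say that processor $i$ *satisfies $P(a)$* if

$$\ell_i\le\lambda^*+a,\qquad\max\{J_i,V_i\}\le J^*+(\lambda^*+a-\ell_i)\,w\ \text{ on }X_i.$$

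**Lemma 5.1:** *Let $(J^*,\lambda^*)$ solve Eq. (1.2). Suppose that $w:X\to[1,M]$ satisfies, for all $c\ge0$,*

$$T_{\lambda^*}(J^*+cw)\le J^*+c(w-1),\qquad G(J^*+cw)\le\lambda^*+c(M-1), \tag{5.4}$$

*and let $\gamma\le1/M$. Let $a_0\ge0$ be such that $\lambda^0\le\lambda^*+a_0$ and all processors $i\ge1$ satisfy $P(a_0)$ at time $0$. Put $a_k=(1-\gamma^2)^ka_0$. Then for $t\ge t_{2k}$, we have $\lambda^t\le\lambda^*+a_k$ and all processors $i\ge1$ satisfy $P(a_k)$.*

**Proof:** Subtracting $\lambda^*$ from the one-stage costs, the tags, and $\lambda^t$, we may assume that $\lambda^*=0$. Consider an update whose inputs satisfy $P(a)$.

For a feedback update, put $m=m^{0,t}$ and $c=a-m\ge0$. The relevant components of $J^{0,t}$ are at most $J^*+cw$. Since $\gamma(M-1)\le1-\gamma$,

$$\lambda^{t+1}\le\gamma c(M-1)+(1-\gamma)m\le(1-\gamma)a. \tag{5.5}$$

For an improvement, write $\lambda=\lambda^{i,t}$ and suppose that $\lambda\le a'$, where $0\le a'\le a$. Put

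$$m=\min\{m^{i,t},\lambda\},\qquad c=a-m,\qquad d=a'-\lambda.$$

Then $c\ge d\ge0$ and $-\lambda\le d$. By Eq. (5.4) and $\gamma w\le1$, we have on $X_i$

$$V_i^{t+1}\le J^*+cw-(c-d)\le J^*+\big((1-\gamma)c+\gamma d\big)w.$$

By Eq. (5.3), the nonnegative coefficient of $w$ equals $(1-\gamma)a+\gamma a'-\ell_i^{t+1}$. Thus the output satisfies $P\big((1-\gamma)a+\gamma a'\big)$. Evaluations preserve every property $P(\cdot)$.

Taking $a=a'=a_0$ and using induction on $t$, we obtain the lemma for $k=0$. Assume it for $k$. By Eq. (5.5), $\lambda^t\le(1-\gamma)a_k\le a_{k+1}$ for $t\ge t_{2k+1}$. Taking $a=a_k$ and $a'=(1-\gamma)a_k$, we obtain $P(a_{k+1})$ for $t\ge t_{2k+2}$. **Q.E.D.**

Since $w\ge1$, a suitable $a_0$ exists for every initial condition. Because Eq. (5.4) is one-sided, it can be verified using a single policy.

Now let the states and controls of Example 2.2 be finite. A stationary policy is *proper* if it reaches $s$ with probability one from every state of $X$. By a recurrent class we mean a recurrent class of some stationary policy, with the controls used on it. Let $\lambda^*$ be the least average cost of such a class, and consider the condition

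**(R)** *There is a proper policy, and every recurrent class with average cost $\lambda^*$ contains $s$.*

We use the following result of [BeT91]. Suppose that a finite SSP problem has a proper policy, and that each improper policy has cost $+\infty$ from some state. Then its Bellman equation has a unique real solution, which is the pointwise minimum of the costs of the proper policies. Value iteration converges to it from every real vector. Every policy attaining the minima in the equation is proper and has this solution as its cost.

**Proposition 5.2:** *Consider Example 2.2 with finitely many states and controls.*

(a) *Under (R), Eq. (1.2) has a solution $(J^*,\lambda^*)$. Let $\mu^*$ attain its minima on $X\cup\{s\}$. Let $M$ be the largest expected time to reach $s$ under $\mu^*$, including the return time from $s$. If $\gamma\le1/M$, then $\lambda^t\to\lambda^*$, $J^t\to J^*$, and $V^t\to J^*$, for all real initial conditions and all schedules satisfying Assumption 3.3.*

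(b) *If (R) fails, then for every step function some run does not converge to a solution.*

(c) *For the cycle (1.3) with $M\ge2$ and $1/(M-1)\le\gamma\le1$, some run without delays does not converge.*

**Proof:** (a) Choose $\bar\lambda>\lambda^*$ below the average cost of every recurrent class that avoids $s$. For $\lambda\le\bar\lambda$, the result of [BeT91] applies to the SSP problem with costs $g-\lambda$ and destination $s$. Its solution $J_\lambda$ is a minimum of finitely many affine functions of $\lambda$, so it is continuous.

Put $J^*=J_{\lambda^*}$. Then $G(J^*)-\lambda^*$ is the minimum over proper policies $\mu$ of $R_\mu(\lambda_\mu-\lambda^*)$, where $R_\mu$ is the mean return time to $s$ and $\lambda_\mu$ is the average cost. Each term is nonnegative. Zero is attained by using the controls of an optimal recurrent class on that class, and a proper policy elsewhere. Thus $(J^*,\lambda^*)$ solves Eq. (1.2).

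The policy $\mu^*$ is proper. Its expected times $w(x)$ to reach $s$ satisfy

$$w(x)=1+\sum_{y\in X}p_{xy}(\mu^*(x))\,w(y),\qquad x\in X\cup\{s\}.$$

Using the controls of $\mu^*$ in the minimizations, we obtain Eq. (5.4). By Lemma 5.1, the upper limits of $\lambda^t$ and of the tags are at most $\lambda^*$.

Fix $\lambda\in(\lambda^*,\bar\lambda]$, and choose $\bar t$ such that $\lambda^{i,t}\le\lambda$ for all $i$ and $t\ge\bar t$. Choose a constant $c\ge0$ such that $J'=J_\lambda-c$ lies below $J^t$ and $V^t$ for all $t\le\bar t$. Since $T_\lambda J'\ge J'$, induction shows that it does so for all $t$. Repeated use of Lemma 4.1(a) gives

$$\liminf_{t\to\infty}J^t\ge\lim_{k\to\infty}T_\lambda^kJ'=J_\lambda.$$

Letting $\lambda\downarrow\lambda^*$, we get $\liminf_tJ^t\ge J^*$, and hence $\liminf_tG(J^{0,t})\ge\lambda^*$. By Lemma 4.2, $\lambda^t$ and the tags converge to $\lambda^*$. The properties $P(a_k)$ then give $\limsup_tV^t\le J^*$, which proves (a).

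(b) We may assume that a solution $(J^*,\lambda)$ exists. With $J^*(s)=0$, we have $\lambda+J^*(x)\le Q(x,u,J^*)$ for all $x$ and $u$. Average this inequality over the stationary distribution of a recurrent class. It follows that the class has average cost at least $\lambda$, with equality exactly when its controls attain the minima. Hence $\lambda=\lambda^*$.

Since (R) fails, there is a recurrent class $C\subset X$ with average cost $\lambda^*$. (If no policy is proper, take a class avoiding $s$ of a policy that attains the minima.) The sequence $T_{\lambda^*}^k(J^*-1)$ is nondecreasing, is bounded by $J^*$, and equals $J^*-1$ on $C$. Its limit is a second fixed point $J'\le J^*$. The run in the proof of Prop. 4.2 alternates between $J'$ and $J^*$.

(c) Use one processor per state. Suppose that $\lambda=-b<0$ and that all tags are at least $-b$. Let processors $M-1,\ldots,1$ improve in this order, and then let processor $0$ update. The tags become $-b$, the cost $J(1)$ becomes $(M-1)b$, and $\lambda$ becomes $a=(\gamma M-1)b>0$.

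Repeat this sweep. The tags stay at least $-b$, and $J(1)$ becomes $-b'$, where

$$b'=(M-1)a=(M-1)(\gamma M-1)b\ge b.$$

Hence $\lambda$ becomes $-b'$. This is the starting situation with $b'$ in place of $b$, so $\lambda^t$ oscillates without damping. **Q.E.D.**

In case (a), finiteness of the controls also implies that $\mu^t$ eventually attains the minima in Bellman's equation on $X$. When all policies reach $s$ in uniformly bounded expected time, we obtain a rate.

**Proposition 5.3:** *Consider Example 2.2 or its minimax version, with $X$ finite or countable, bounded costs, and attained extrema. Suppose that $w:X\cup\{s\}\to[1,M]$ satisfies*

$$1+\sum_{y\in X}p_{xy}\,w(y)\le w(x)$$

*for every $x\in X\cup\{s\}$ and every choice of the controls. Then Eq. (1.2) has a bounded solution $(J^*,\lambda^*)$. Let $\gamma\le1/M$ and $q=1-\gamma^2/2$. Let $D$ bound $\|J^0-J^*\|_\infty$, $\|V^0-J^*\|_\infty$, $|\lambda^0-\lambda^*|$, and all $|\ell_i^0-\lambda^*|$. Then for $t\ge t_{2k}$,*

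$$|\lambda^t-\lambda^*|\le\frac{8D}{\gamma}\,q^k,\qquad|J^t-J^*|\le\frac{10D}{\gamma}\,q^k\,w.$$

**Proof:** Each $T_\lambda$ is a contraction of modulus $1-1/M$ in the sup-norm weighted by $w$. Its fixed point $J_\lambda$ is continuous and nonincreasing in $\lambda$, so $\lambda-G(J_\lambda)$ has a zero. This gives a solution, and we again normalize $\lambda^*$ to $0$.

The hypothesis on $w$ gives Eq. (5.4). It also gives, for $e\ge0$,

$$T_\lambda(J^*-ew)\ge J^*-ew+e-\lambda,\qquad G(J^*-ew)\ge-e/\gamma. \tag{5.6}$$

Lemma 5.1 applies with $a_0=2D$. Put $e_k=4Dq^k$ and $b_k=2e_k/\gamma$, so that $a_k\le e_k/2$.

For $\lambda\le e_k/2$, Eq. (5.6) and $\gamma w\le1$ give

$$T_\lambda(J^*-e_kw)\ge J^*-(1-\gamma/2)e_kw\ge J^*-e_{k+1}w.$$

Induction on $t$ for $k=0$, and then induction on $k$ as in Lemma 4.1(a), show that $J^t\ge J^*-e_kw$ for $t\ge t_{2k}$. Any value of $G$ computed from such costs is at least $-b_k/2$.

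We claim that $\lambda^t$ and the tags are at least $-b_k$ for $t\ge t_{2k}$. For $k=0$, this follows from $\psi(m,z)\ge\min\{m,z\}$. Assume it for $k$. By Eq. (5.3), for $t\ge t_{2k+1}$,

$$\lambda^t\ge-(1-\gamma)b_k-\gamma b_k/2=-(1-\gamma/2)b_k\ge-b_{k+1}.$$

Hence for $t\ge t_{2k+2}$,

$$\ell_i^t\ge-(1-\gamma)b_k-\gamma(1-\gamma/2)b_k=-b_{k+1},$$

which proves the claim.

Combining these bounds with Lemma 5.1, we have for $t\ge t_{2k}$

$$-b_k\le\lambda^t\le a_k,\qquad-e_kw\le J^t-J^*\le(a_k+b_k)w.$$

The stated estimates follow. **Q.E.D.**

With $\gamma=1/M$, a sup-norm error of $\epsilon<D$ is therefore reached within $O\big(M^2\log(2MD/\epsilon)\big)$ rounds.

## VI. CONCLUDING REMARKS

One scalar tag per processor extends the convergence theorem of Bertsekas and Yu to monotone DP models closed by a scalar negative feedback, with no restriction on the gain of the loop. For continuous finite-state models with an invariant order interval, the algorithm can be made to converge exactly when the problem with the correct scalar supplied in advance has a unique solution.

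The analysis uses the total order of the scalar, and it does not cover vector feedback or simulation-based updates. For finite average cost problems, condition (R) excludes some weakly communicating models, and Prop. 5.2(b) shows that treating them would require a change in the algorithm.
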